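\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\rd}{\rho_{\mathrm{data}}}
\newcommand{\es}{\epsilon_{\mathrm{score}}}
\newcommand{\mt}{\mathfrak{m}_2}
\newcommand{\grid}{\mathbb{T}}

\title{A Short Convergence Proof for\\ Variational Schr\"odinger Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational Schr\"odinger diffusion model (VSDM) learns a multivariate linear forward
process by stochastic approximation, and its main theorem bounds the total variation error of
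the adaptively generated samples. However, the published proof imports its hardest step from a
continuous-time analysis of isotropic diffusions. We give a short, self-contained proof. The
error of one backward step is the divergence of a posterior from a Gaussian, so the Gaussian
log-Sobolev inequality bounds it by a second moment that Bayes' rule makes explicit. No reverse
SDE, Girsanov theorem or Fokker--Planck equation is needed. For the sampler that VSDM runs,
we obtain the bound at every stage without its stochastic approximation term. For the sampler
with the equilibrium drift, we recover that term without assuming that the score is Lipschitz
in the variational parameter.
\end{abstract}

\section{Introduction}

Diffusion models generate data by undoing a Gaussian noising process \citep{ho,song}, and
accurate scores are known to give accurate samples \citep{easy,cll}. Most of this theory fixes
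an isotropic noising process in advance. The variational Schr\"odinger diffusion model (VSDM)
of \citet{vsdm} instead learns a matrix-valued drift $A_t$ by stochastic approximation (SA)
with step sizes $\eta_k$. Its main result, Theorem~3 of that paper, bounds the total variation
error of the samples at stage $k$ by a constant times
\begin{equation}\label{eq:target}
\sqrt{\KL(\rd\|\gamma)}\,\exp(-T)+\big(L\sqrt{dh}+L\mt h\big)\sqrt T
+\big(\es+\sqrt{\eta_k}\big)\sqrt T .
\end{equation}
Here $T$ is the horizon, $h$ the sampling step, $L$ the Lipschitz constant of the score,
$\mt^2$ the second moment of the data, $\es$ the score error, and $\gamma$ the standard
Gaussian on $\mathbb R^d$.

The published argument treats the forward process by entropy dissipation along the
Fokker--Planck equation. For the backward process it refers to \citet{cll}, who interpolate
the sampler by an SDE and compare it with the time-reversed diffusion through a delicate
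differential inequality. The adaptive step then assumes that the score is Lipschitz in $A$.
Yet the sampler is only a finite chain of Gaussian steps, which suggests a question:
\begin{center}
\emph{Can one Gaussian inequality replace the continuous-time analysis?}
\end{center}

We show that it can. Our contributions are the following:
\begin{itemize}
\item We bound each backward step by one application of the \emph{Gaussian log-Sobolev
inequality} (Lemma~\ref{lem:one}). Summing gives the generation bound for a fixed drift
(Theorem~\ref{thm:fixed}), whose matrices need not be symmetric or commute.
\item We prove the main theorem (Theorem~\ref{thm:main}) by observing that \emph{a change of
drift is a change of score}. This removes the Lipschitz assumption in $A$. For the stage-$k$
sampler, the term $\sqrt{\eta_k}$ and all SA hypotheses disappear as well.
\item We make two parts of the original statements precise: the exponent that
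\eqref{eq:target} abbreviates as $\exp(-T)$, and the conditions under which the SA rate holds
(Theorem~\ref{thm:sa}). Section~\ref{sec:compare} lists the differences.
\end{itemize}

\section{Related Works}

\paragraph{Continuous-time Analyses}
\citet{easy} used Girsanov's theorem with a truncation argument. \citet{cll} replaced it by a
differential inequality and reduced the time increment of the score to a space increment; part
(ii) of Lemma~\ref{lem:one} is a form of their reduction. \citet{benton} and \citet{conforti}
weakened the smoothness assumptions. The closest setting to ours is that of \citet{pang}, who
treat noncommuting matrix schedules through time reversal, Girsanov's theorem and Fisher
information dissipation. Their process is variance preserving and their sampler stops early,
so their bounds do not cover VSDM.

\paragraph{Discrete-time Analyses}
The chain rule over backward kernels is standard \citep{li,lu}; the work lies in estimating one
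step. The simplest treatments we know are those of \citet{reeves} and \citet{wainwright}, who
express this error through the denoising error along the isotropic heat flow. They need no
Lipschitz score, but they analyze a different scheme and reach a smoothed target. We do not
integrate along the flow, so anisotropy and the Euler error enter only as matrix remainders.
Applying the log-Sobolev inequality to a posterior is known from the study of the Laplace
approximation \citep{dehaene,kasprzak}; we are not aware of its use on the backward kernels of
a diffusion sampler. The two score identities we use are classical
\citep{stam,blachman,efron}.

\paragraph{Stochastic Approximation}
The induction behind Theorem~\ref{thm:sa} is the classical one for the scheme of
\citet{robbins}, as in \citet{bmp} and \citet{vsdm}. Local rates with a bound on the exit
probability appear in \citet{mertikopoulos}. We include a proof for completeness and claim no
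novelty for it.

\section{Preliminaries}

\subsection{Variational Schr\"odinger Diffusion Models}

A \emph{schedule} $A=(A_t)_{t\in[0,T]}$ defines $D_t=I-2A_t$ and the forward process
\begin{equation}\label{eq:forward}
\dd X_t=-\tfrac12\beta_tD_tX_t\,\dd t+\sqrt{\beta_t}\,\dd W_t,\qquad X_0\sim\rd .
\end{equation}
We write $\rho_t$ for the density of $X_t$, $u_t=\nabla\log\rho_t$ for its score, and
$\bar\beta=T^{-1}\int_0^T\beta_t\,\dd t$. As in the analysis of \citet{vsdm}, the prior
$\pi_A$ is the Gaussian law at time $T$ of \eqref{eq:forward} started from $\gamma$.

\paragraph{Backward Sampling}
Let $T=Nh$ and $\grid=\{h,2h,\dots,T\}$. Given score estimates $s=(s_t)_{t\in\grid}$, the
Euler--Maruyama sampler draws $\widehat X_T\sim\pi_A$ and then
\begin{equation}\label{eq:sampler}
\widehat X_{t-h}\mid\widehat X_t\ \sim\ \Nor\big(\mu_t(\widehat X_t),\,h\beta_tI\big),
\qquad \mu_t(x)=x+h\beta_t\big(\tfrac12D_tx+s_t(x)\big).
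\end{equation}
We denote the law of $\widehat X_0$ by $q[A,s]$.

\paragraph{Adaptive Diffusion}
At stage $k$, VSDM fits scores $s^{(k)}$ to the schedule $A^{(k)}$, runs the sampler, and
updates
\begin{equation}\label{eq:sa}
A^{(k+1)}_t=A^{(k)}_t-\eta_{k+1}\big(\nabla\mathbf L_t(A^{(k)}_t)+Z^{(k+1)}_t\big),
\qquad \E\big[Z^{(k+1)}_t\mid\mathcal F_k\big]=0,\qquad t\in\grid .
\end{equation}
This is the SA formulation of \citet{vsdm}. The bracket is the random field, that is, the
gradient of the forward loss at the simulated point; $\nabla\mathbf L_t$ is the mean field; and
$\mathcal F_k$ is the history up to stage $k$. An \emph{equilibrium} is a schedule $A^\star$
with $\nabla\mathbf L_t(A^\star_t)=0$.

\subsection{Gaussian Inequalities}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and
Frobenius norms, and $\|U\|_2=(\E|U|^2)^{1/2}$. We use Pinsker's inequality and the chain rule,
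data processing inequality and joint convexity of $\KL$. We cite only two other results. The
Gaussian log-Sobolev inequality \citep{gross} states that, for a positive $C^1$ density $p$ and
a covariance $S\succ0$,
\begin{equation}\label{eq:lsi}
\KL\big(p\,\|\,\Nor(\mu,S)\big)\le\frac{\|S\|}{2}
\int\big|\nabla\log p(x)+S^{-1}(x-\mu)\big|^2p(x)\,\dd x .
\end{equation}
The transport inequality of \citet{talagrand} states that $W_2^2(p,\gamma)\le2\KL(p\|\gamma)$,
where $W_2$ is the quadratic Wasserstein distance. It serves only to put the first term of our
bound in the form \eqref{eq:target}.

\section{One Backward Step via the Log-Sobolev Inequality}

After a linear change of variables, a forward step adds Gaussian noise, and the exact backward
step is the resulting posterior. The next lemma is all that we need to know about it.

\begin{lemma}[One Gaussian observation]\label{lem:one}
Let $X$ have a finite second moment and a positive $C^1$ density $p$ with $L$-Lipschitz score
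$u$. Let $\xi\sim\Nor(0,R)$ be independent of $X$, with $R\succ0$, and let $v$ be the score of
$Y=X+\xi$.
\begin{itemize}
\item[(i)] For every $\sigma>0$ and every measurable map $\mu$,
\[
\E\,\KL\big(\Law(X\mid Y)\,\|\,\Nor(\mu(Y),\sigma I)\big)
\le\frac\sigma2\big\|u(X)+R^{-1}\xi+\sigma^{-1}(X-\mu(Y))\big\|_2^2 .
\]
\item[(ii)] $\|u(X)-v(Y)\|_2\le L\|\xi\|_2$ and $\|v(Y)\|_2\le\|R^{-1}\xi\|_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g$ be the density of $\xi$. Given $Y=y$, the density of $X$ is proportional to
$p(x)g(y-x)$, so its score is $u(x)+R^{-1}(y-x)$. Inserting this in \eqref{eq:lsi} and
averaging over $Y$ gives (i).

Since $u$ grows at most linearly, $\nabla p=up$ is integrable, and so
$\nabla(p*g)=(\nabla p)*g=p*\nabla g$. Dividing by $p*g$ gives
\[
v(Y)=\E[u(X)\mid Y]=-\E[R^{-1}\xi\mid Y].
\]
Conditional expectation is the best predictor in $L^2$, so
$\|u(X)-v(Y)\|_2\le\|u(X)-u(Y)\|_2\le L\|\xi\|_2$. It is also a contraction in $L^2$, which
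gives the second bound.
\end{proof}

To see how the lemma works, take $R=\sigma I$ and $\mu(y)=y+\sigma v(y)$. The noise cancels in
(i), leaving $\frac\sigma2\|u(X)-v(Y)\|_2^2\le\frac12L^2d\sigma^2$. In VSDM the same
cancellation holds up to small remainders.

\section{Convergence of Stochastic Approximation}

We now state the assumptions and results, numbered as in \citet{vsdm}. The supplementary
material contains the complete proofs.

\begin{assumption}[Regularity]\label{a1}
(i) Every schedule considered satisfies $x^\top D_tx\ge\lambda|x|^2$ and $\|D_t\|\le\Lambda$,
with $\lambda>0$. Moreover $0<\beta_{\min}\le\beta_t\le\beta_{\max}$, and $\beta_t$ and $A_t$
are $K$-Lipschitz in $t$ on each cell $((n-1)h,nh]$.
(ii) For $t\in\grid$, the equilibrium $A^\star_t$ has a convex neighborhood $\Theta_t$ on which
$mI\preceq\nabla^2\mathbf L_t\preceq MI$, with $m>0$.
\end{assumption}

\begin{assumption}[Lipschitz Score]\label{a2}
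For $t\in\{0\}\cup\grid$, the density $\rho_t$ is positive and $C^1$, and $u_t$ is
$L$-Lipschitz in $x$, where $L\ge1$.
\end{assumption}

\begin{assumption}[Second Moment Bound]\label{a3}
$\mt^2=\E|X_0|^2<\infty$.
\end{assumption}

\begin{assumption}[Score Estimation Error]\label{a4}
$N^{-1}\sum_{t\in\grid}\|s_t(X_t)-u_t(X_t)\|_2^2\le\es^2$.
\end{assumption}

Constants in $\lesssim$ and $O(\cdot)$ depend only on
$\lambda,\Lambda,\beta_{\min},\beta_{\max}$ and $K$. We take $h\le1$, since the total variation
bounds below are trivial otherwise. We begin with a fixed schedule.

\begin{theorem}[Generation quality]\label{thm:fixed}
If $(A,s)$ satisfies \ref{a1}(i) and \ref{a2}--\ref{a4}, then
$\KL(\rd\,\|\,q[A,s])\lesssim\mathcal E^2$ and $\TV(q[A,s],\rd)\lesssim\mathcal E$, where
\[
\mathcal E=\sqrt{\KL(\rd\|\gamma)}\,e^{-\lambda\bar\beta T/2}
+\big(L\sqrt{dh}+\mt h+\es\big)\sqrt T .
\]
\end{theorem}

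Next, we let the schedule move. The step sizes obey the condition in the appendix of
\citet{vsdm}.

\begin{assumption}[Step size]\label{a5}
The step sizes are positive and decrease to $0$, $\sum_k\eta_k=\infty$, and
\[
\kappa=\liminf_{k\to\infty}\kappa_k>0,\qquad\text{where}\quad
\kappa_k=2m\frac{\eta_k}{\eta_{k+1}}+\frac{\eta_{k+1}-\eta_k}{\eta_{k+1}^2}.
\]
\end{assumption}

Fix any $k_0$ such that $\kappa_k-M^2\eta_k\ge\kappa/2$ for all $k\ge k_0$. Put
$G^{(k)}_t=A^{(k)}_t-A^\star_t$, and let $\tau$ be the first stage $k\ge k_0$ at which
$A^{(k)}_t\notin\Theta_t$ for some $t\in\grid$.

\begin{theorem}[Convergence in $L^2$]\label{thm:sa}
Assume \ref{a1} and \ref{a5}, and that $\E[\|Z^{(k+1)}_t\|_F^2\mid\mathcal F_k]\le V$ on
$\{\tau>k\}$ for $k\ge k_0$ and $t\in\grid$. Then for all such $k$ and $t$,
\[
\E\big[\|G^{(k)}_t\|_F^2\,\mathbf 1_{\tau>k}\big]\le C_\star\eta_k,\qquad
C_\star=\max\Big\{\frac{2V}{\kappa},\
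\max_{t\in\grid}\frac{\E\|G^{(k_0)}_t\|_F^2}{\eta_{k_0}}\Big\}.
\]
If each $\Theta_t$ contains the Frobenius ball of radius $r$ about $A^\star_t$, then
\[
\mathbb P(\tau<\infty)\le\frac1{r^2}\sum_{t\in\grid}
\Big(\E\|G^{(k_0)}_t\|_F^2+V\sum_{j>k_0}\eta_j^2\Big).
\]
\end{theorem}

We can now state the main theorem. \citet{vsdm} describe the law in \eqref{eq:target} as the
one generated at stage $k$, which is $q[A^{(k)},s^{(k)}]$. Their proof treats $s^{(k)}$ as an
estimate of the equilibrium score, which corresponds to $q[A^\star,s^{(k)}]$. We cover both.

\begin{theorem}[Generation quality of adaptive samples]\label{thm:main}
Assume \ref{a1}(i), and let $(A^{(k)},s^{(k)})$ satisfy \ref{a2}--\ref{a4}.
\begin{itemize}
\item[(a)] On every run of the algorithm, $\TV(q[A^{(k)},s^{(k)}],\rd)\lesssim\mathcal E$.
\item[(b)] On every run, with $\delta_k^2=N^{-1}\sum_{t\in\grid}\|G^{(k)}_t\|_F^2$,
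\begin{equation}\label{eq:pathwise}
\TV\big(q[A^\star,s^{(k)}],\rd\big)\lesssim\mathcal E+(1+\mt)\,\delta_k\sqrt T .
\end{equation}
Hence, under the hypotheses of Theorem~\ref{thm:sa} and for $k\ge k_0$,
\begin{equation}\label{eq:mean}
\E\big[\TV\big(q[A^\star,s^{(k)}],\rd\big)\,\mathbf 1_{\tau>k}\big]
\lesssim\mathcal E+(1+\mt)\sqrt{C_\star\eta_kT}.
\end{equation}
\end{itemize}
\end{theorem}

\section{Comparison to the Original Statements}\label{sec:compare}

\paragraph{The Exponent}
The original proof obtains the factor $e^{-\min\{1,\lambda\}\bar\beta T/2}$ and then writes it
as $\exp(-T)$. Our factor is never larger than the one obtained there, and it is at most
$e^{-T}$ whenever $\lambda\bar\beta\ge2$. The literal $e^{-T}$ fails for general schedules, by
the example in Appendix~\ref{app:fixed}. With the exponent so understood,
Theorem~\ref{thm:main}(a) implies \eqref{eq:target}.

\paragraph{The Assumptions}
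Assumptions \ref{a2} and \ref{a4} are weaker than the originals; the convention $L\ge1$ is that
of \citet{cll}, on which the original relies. Assumption \ref{a1}(i) spells out the bounds on
the coefficients that the original absorbs into $\lesssim$. Some regularity in time is
unavoidable, because the sampler sees the coefficients only on the grid. VSDM learns only the
grid values of $A$, and their step-function extension is constant on each cell.

\paragraph{The SA Rate}
Two conditions enter Theorem~\ref{thm:sa} and \eqref{eq:mean}, and nothing else. The original
proof uses both without listing them among its assumptions. The first is that the iterates stay
in $\Theta_t$. A mean-square bound does not imply this, so we keep the indicator and bound the
exit probability. When the iterates do stay, the indicator equals one and \eqref{eq:mean} gives
\eqref{eq:target}, with $(1+\mt)\sqrt{C_\star}$ as the constant that $\lesssim$ hides in front
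of $\sqrt{\eta_kT}$. The second is the bound $V$ on the noise, which we verify in
Appendix~\ref{app:sa} for score estimates of linear growth. We do not claim the SA rate without
these two conditions. Finally, the original Theorem~2 has $2$ in place of $C_\star$. Its
induction takes $\kappa\ge V$ and $\E\|G_t^{(k_0)}\|_F^2\le2\eta_{k_0}$, and in that case
$C_\star\le2$.

\section{Conclusions and Future Works}

The convergence guarantee of VSDM follows from Bayes' rule and the Gaussian log-Sobolev
inequality, applied once per step. Adaptivity adds no error term for the sampler that is
actually run, and it adds a linear score perturbation when the equilibrium drift is
substituted. Our argument uses that the noise in each step has comparable size in all
directions. Extending it to momentum-based diffusions, where this fails, is a natural next
step.

\newpage
\appendix
\begin{center}
{\Large\bf Supplementary Material}
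\end{center}

Appendices \ref{app:fixed}, \ref{app:sa} and \ref{app:main} prove Theorems \ref{thm:fixed},
\ref{thm:sa} and \ref{thm:main}. The remarks are not used in the proofs.

\paragraph{Notations:}
Let $\Phi_{t,r}$ solve $\partial_t\Phi_{t,r}=-\frac12\beta_tD_t\Phi_{t,r}$ with
$\Phi_{r,r}=I$, and put $\Phi_{r,t}=\Phi_{t,r}^{-1}$. For $r\le t$, the solution of
\eqref{eq:forward} is
\begin{equation}\label{eq:solution}
X_t=\Phi_{t,r}X_r+\int_r^t\sqrt{\beta_a}\,\Phi_{t,a}\,\dd W_a .
\end{equation}
Thus $X_t\mid X_0\sim\Nor(\Phi_{t,0}X_0,\Sigma_t)$ and $\pi_A=\Nor(0,S_T)$, where
$\Sigma_t=\int_0^t\beta_r\Phi_{t,r}\Phi_{t,r}^\top\dd r$ and
$S_t=\Phi_{t,0}\Phi_{t,0}^\top+\Sigma_t$. Differentiating $|\Phi_{t,r}x|^2$ in $t$ shows that
the squared singular values of $\Phi_{t,r}$ lie between $e^{-\Lambda\int_r^t\beta}$ and
$e^{-\lambda\int_r^t\beta}$. Integrating in $r$ gives
\begin{equation}\label{eq:cov}
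\begin{gathered}
\Sigma_t\succeq\Lambda^{-1}\big(1-e^{-\Lambda\beta_{\min}t}\big)I,\qquad
\min\{1,\Lambda^{-1}\}I\preceq S_t\preceq\max\{1,\lambda^{-1}\}I,\\
\E[X_tX_t^\top]\preceq(\mt^2+\lambda^{-1})I .
\end{gathered}
\end{equation}

\section{Part I: Convergence of Samples with a Fixed Schedule}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The sequence $X_T,X_{T-h},\dots,X_0$ is a Markov chain. Data processing and the chain rule
give
\begin{equation}\label{eq:chain}
\KL(\rd\,\|\,q[A,s])\le\KL(\rho_T\|\pi_A)+\sum_{t\in\grid}\ell_t,\qquad
\ell_t=\E\,\KL\big(\Law(X_{t-h}\mid X_t)\,\|\,\Nor(\mu_t(X_t),h\beta_tI)\big).
\end{equation}

\emph{Forward process.}
The laws $\rho_T$ and $\pi_A$ are mixtures of $\Nor(\Phi_{T,0}x,\Sigma_T)$ over $x\sim\rd$ and
$x\sim\gamma$. For $T\ge1$, joint convexity along an optimal coupling, \eqref{eq:cov} and
Talagrand's inequality yield
\begin{equation}\label{eq:init}
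\KL(\rho_T\|\pi_A)\le\tfrac12\|\Sigma_T^{-1}\|\,\|\Phi_{T,0}\|^2\,W_2^2(\rd,\gamma)
\lesssim e^{-\lambda\bar\beta T}\,\KL(\rd\|\gamma).
\end{equation}
For $T<1$, the same bound on $\KL(\rho_T\|\pi_A)$ follows from data processing.

\emph{Backward process.}
Fix $t\in\grid$ and put $\sigma=h\beta_t$ and $P=\Phi_{t-h,t}$. By \eqref{eq:solution},
\[
Y:=PX_t=X_{t-h}+\xi,\qquad \xi\sim\Nor(0,R),\qquad
R=\int_{t-h}^t\beta_r\Phi_{t-h,r}\Phi_{t-h,r}^\top\,\dd r\succeq\beta_{\min}hI,
\]
with $\xi$ independent of $X_{t-h}$. Since
$\partial_r\Phi_{t-h,r}=\frac12\beta_r\Phi_{t-h,r}D_r$, we have $\Phi_{t-h,r}=I+O(h)$ on this
cell. Hence \ref{a1}(i) gives, in operator norm,
\[
P=I+\tfrac\sigma2D_t+O(h^2),\qquad R=\sigma I+O(h^2),\qquad
R^{-1}-\sigma^{-1}I=\sigma^{-1}R^{-1}(\sigma I-R)=O(1).
\]
In particular $\|\xi\|_2\lesssim\sqrt{dh}$. Conditioning on $Y$ is the same as conditioning on
$X_t$, and the score $v$ of $Y$ satisfies $u_t(X_t)=P^\top v(Y)$. Lemma~\ref{lem:one}(i) gives
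$\ell_t\le\frac\sigma2\|U\|_2^2$, where, substituting $X_{t-h}=PX_t-\xi$,
\begin{align*}
U&=u_{t-h}(X_{t-h})+R^{-1}\xi+\sigma^{-1}\big(X_{t-h}-\mu_t(X_t)\big)\\
&=\big[u_{t-h}(X_{t-h})-v(Y)\big]+(I-P^\top)v(Y)+(R^{-1}-\sigma^{-1}I)\xi\\
&\qquad+\sigma^{-1}\big(P-I-\tfrac\sigma2D_t\big)X_t+\big[u_t(X_t)-s_t(X_t)\big].
\end{align*}
By Lemma~\ref{lem:one}(ii), the first term has $L^2$ norm at most $L\|\xi\|_2$, and the second
at most $O(h)\|R^{-1}\xi\|_2\lesssim\|\xi\|_2$. The third has norm $\lesssim\|\xi\|_2$. By
\eqref{eq:cov}, the fourth has norm $\lesssim h\|X_t\|_2$, and
$\|X_t\|_2^2\le\mt^2+\operatorname{tr}S_t\lesssim\mt^2+d$. Therefore
\begin{equation}\label{eq:step}
\ell_t\lesssim h\big(L^2dh+\mt^2h^2+\|s_t(X_t)-u_t(X_t)\|_2^2\big).
\end{equation}
Summing over the $T/h$ steps and using \eqref{eq:chain} and \eqref{eq:init} proves the bound on
$\KL$. Pinsker's inequality gives the bound on $\TV$.
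\end{proof}

\paragraph{Remark (the implemented prior):}
In practice VSDM starts from $\Nor(0,\Sigma_T)$. For $T\ge1$, replace $\gamma$ by the point
mass at $0$ in the first inequality of \eqref{eq:init}. Theorems \ref{thm:fixed} and
\ref{thm:main}(a) then hold for this prior, with $\mt$ in place of $\sqrt{\KL(\rd\|\gamma)}$.

\paragraph{Remark (the exponent is sharp):}
Take $d=1$, $\beta_t=D_t=1$, $\rd=\Nor(0,e^T)$ and exact scores. Then $\rho_t=\Nor(0,w_t)$ with
$w_t=1+(e^T-1)e^{-t}$, so $L=1$, $\pi_A=\gamma$ and $\KL(\rd\|\gamma)\le e^T$. The sampler is
linear. As $h\to0$, the coefficient of $\widehat X_T$ in $\widehat X_0$ tends to
$\exp\int_0^T(\frac12-w_t^{-1})\,\dd t=e^{T/2}/w_T$. Started from $\rho_T$, the output variance
would tend to $e^T$, by \eqref{eq:chain} and \eqref{eq:step}. Started from $\gamma$, it
therefore tends to $e^T\big(1-(w_T-1)/w_T^2\big)$. As $T\to\infty$ we have $w_T\to2$, so the
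error tends to $\TV(\Nor(0,\frac34),\Nor(0,1))>0$. But
$\sqrt{\KL(\rd\|\gamma)}\,e^{-cT}\to0$ for every $c>\frac12=\lambda\bar\beta/2$.

\section{Part II: Stochastic Approximation Convergence}\label{app:sa}

\begin{proof}[Proof of Theorem~\ref{thm:sa}]
Fix $t$ and drop it from the notation. On $\{\tau>k\}$ we have
$\nabla\mathbf L(A^{(k)})=HG^{(k)}$, where
$H=\int_0^1\nabla^2\mathbf L(A^\star+\theta G^{(k)})\,\dd\theta$ has spectrum in $[m,M]$.
Squaring \eqref{eq:sa} gives, on this event,
\begin{equation}\label{eq:rec}
\E\big[\|G^{(k+1)}\|_F^2\mid\mathcal F_k\big]\le c_k\|G^{(k)}\|_F^2+V\eta_{k+1}^2,\qquad
c_k=1-2m\eta_{k+1}+M^2\eta_{k+1}^2\ge0 .
\end{equation}
By the definitions of $\kappa_k$ and $k_0$,
\begin{equation}\label{eq:ck}
c_k\eta_k=\eta_{k+1}-(\kappa_k-M^2\eta_k)\eta_{k+1}^2\le\eta_{k+1}-\tfrac\kappa2\eta_{k+1}^2 .
\end{equation}
Let $e_k=\E[\|G^{(k)}\|_F^2\mathbf 1_{\tau>k}]$. Then $e_{k_0}\le C_\star\eta_{k_0}$. If
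$e_k\le C_\star\eta_k$, then, as $\{\tau>k+1\}\subset\{\tau>k\}\in\mathcal F_k$,
\[
e_{k+1}\le c_ke_k+V\eta_{k+1}^2
\le C_\star\eta_{k+1}-\big(\tfrac\kappa2C_\star-V\big)\eta_{k+1}^2\le C_\star\eta_{k+1}.
\]

For the exit probability, \eqref{eq:ck} gives $c_k\le1$, so \eqref{eq:rec} yields
$\E\|G^{(k\wedge\tau)}\|_F^2\le\E\|G^{(k_0)}\|_F^2+V\sum_{j>k_0}\eta_j^2$. On $\{\tau\le k\}$
we have $\sum_t\|G_t^{(k\wedge\tau)}\|_F^2\ge r^2$. Apply Markov's inequality and let
$k\to\infty$.
\end{proof}

\paragraph{Remark (the noise bound):}
The random field of VSDM at a simulated point $x$ is a linear combination of $A_txx^\top$,
$s_t(x)x^\top$ and $I$, with bounded coefficients. Suppose that $|s^{(k)}_t(x)|\le C(1+|x|)$
for all $k$ and $t$. Each of the $N$ steps of \eqref{eq:sampler} then multiplies
$1+\E|\widehat X_t|^4$ by at most a constant. The field grows at most quadratically in $x$, so
a finite $V$, independent of $k$, exists. Assumption \ref{a4} alone does not suffice, because
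it does not control the second moment of $s_t(x)x^\top$.

\paragraph{Remark (the constant):}
For the scalar recursion with $\mathbf L(a)=\frac12(a-a^\star)^2$, $\eta_k=1/k$ and independent
noise of variance $V$, the error $G^{(k)}$ is minus the average of $k$ noise terms. Thus
$\E|G^{(k)}|^2=V\eta_k$, and $C_\star$ cannot be replaced by a universal constant.

\section{Part III: Convergence of Adaptive Samples}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a run and write $A=A^{(k)}$, $s=s^{(k)}$ and $G=A-A^\star$. Part (a) is
Theorem~\ref{thm:fixed} for $(A,s)$.

For (b), put $\tilde s_t(x)=s_t(x)+G_tx$. Since $\frac12D^\star_t=\frac12D_t+G_t$, the samplers
of $(A^\star,s)$ and $(A,\tilde s)$ have the same kernels \eqref{eq:sampler} and differ only in
their priors. Hence
\begin{equation}\label{eq:split}
\TV(q[A^\star,s],\rd)\le\TV(q[A,\tilde s],\rd)+\TV(\pi_A,\pi_{A^\star}).
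\end{equation}
By \eqref{eq:cov}, $\|G_tX_t\|_2\lesssim(1+\mt)\|G_t\|_F$. So $(A,\tilde s)$ satisfies \ref{a4}
with error $\lesssim\es+(1+\mt)\delta_k$, and Theorem~\ref{thm:fixed} bounds the first term of
\eqref{eq:split} by the right side of \eqref{eq:pathwise}.

For the second term, subtract the equations
$\dot S_t=\beta_tI-\frac12\beta_t(D_tS_t+S_tD_t^\top)$, $S_0=I$, of the two schedules.
Variation of constants gives
\[
S_T-S^\star_T=\int_0^T\beta_t\,\Phi_{T,t}\big(G_tS^\star_t+S^\star_tG_t^\top\big)
\Phi_{T,t}^\top\,\dd t .
\]
Use \eqref{eq:lsi}, then \eqref{eq:cov}, then Cauchy--Schwarz with
$\|\Phi_{T,t}\|^2\le e^{-\lambda\beta_{\min}(T-t)}$, to obtain
\[
\KL(\pi_A\|\pi_{A^\star})
\le\frac{\|S_T^\star\|}2\big\|(S_T^\star)^{-1}(S_T-S_T^\star)S_T^{-1/2}\big\|_F^2
\lesssim\|S_T-S^\star_T\|_F^2\lesssim\int_0^T\|G_t\|_F^2\,\dd t .
\]
By \ref{a1}(i), the last integral is $\lesssim(\delta_k^2+dh^2)T$. Pinsker's inequality gives
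$\TV(\pi_A,\pi_{A^\star})\lesssim\delta_k\sqrt T+\mathcal E$, which proves \eqref{eq:pathwise}.

Finally, Theorem~\ref{thm:sa} and Jensen's inequality give
$\E[\delta_k\mathbf 1_{\tau>k}]\le\sqrt{C_\star\eta_k}$, and \eqref{eq:mean} follows.
\end{proof}

\paragraph{Remark:}
All score errors above are measured under the forward process of $A^{(k)}$, where \ref{a4}
controls them. Applying Theorem~\ref{thm:fixed} at $A^\star$ instead would require the error of
$s^{(k)}$ under the forward process of $A^\star$. Moving the drift difference into the score
avoids this change of measure.

\end{document}
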